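# Learning the Global Economic Dispatch under Unknown Valve-Point Effects: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Global methods for economic dispatch with valve-point effects (VPE) take the nonconvex cost curves as given. We determine what it costs to learn them in operation. Each of $n$ units has an unknown, bounded, Lipschitz VPE term made of $m$ concave arcs with known kink locations. The fleet is dispatched $T\ge m^4$ times, and each dispatch yields one noisy cost reading per unit. If the feasible set and the known part of the cost may change arbitrarily, the minimax regret with respect to the global optima is $nm^{1/2}T^{5/8}$, up to logarithmic factors. The lower bound uses moving prohibited operating zones. If the problem does not change and the noise is Gaussian, the rate is $nm^{2/5}T^{3/5}$. For $T\ge m^4n^3$, the exponent $5/8$ is attained, with an extra factor $n^{1/8}$, by an algorithm that calls a mixed-integer solver at most twice per dispatch. It gives up guaranteed under-approximation, which we show cannot certify a regret of order below $T^{2/3}$.**

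***Index Terms*—economic dispatch, global optimization, minimax regret, mixed-integer programming, valve-point effect.**

## I. Introduction

The valve-point effect (VPE) adds a nonsmooth, nonconvex ripple to the cost of a thermal unit. Absil, Sluysmans, and Stevens [1] showed that the resulting economic load dispatch problem (ELDP) can be solved globally under a weak hypothesis: the ripple is Lipschitz, and concave between known kink points. Their algorithm, APQUA, replaces each ripple by its chords, solves a mixed-integer quadratic program (MIQP), and inserts the solution as a new knot. Ramp and network constraints were treated in [2], [3].

These methods evaluate the ripple exactly. The usual rectified sine, however, is only a model, and an actual curve is observed through noisy fuel readings at the outputs where the unit has run. Since APQUA evaluates the curves only at the kinks and at its own iterates, it can be run on the plant itself. This raises the question studied here. Under the hypothesis of [1], how much must an operator overpay, relative to global optimality, while learning the curves? The cumulative overpayment is called the *regret*.

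Work on online dispatch has mostly assumed convex costs; see [4]. In the bandit literature, the optimal regret over $T$ rounds on a fixed interval is, up to logarithms, $T^{1/2}$ for convex costs [5], $T^{3/5}$ for costs with bounded second derivative [6], and $T^{2/3}$ for Lipschitz costs [7]. Only the last class contains the curves of [1], and $2/3$ is the best exponent that we know from earlier work for our problem. Concave functions have the same metric entropy exponent as twice differentiable ones [8], which suggests $3/5$. This turns out to be wrong when the constraints change.

Our results, in the model of Section II, are the following.

(i) For arbitrary changing feasible sets and known cost terms, and $T\ge m^4$, the minimax regret is $nm^{1/2}T^{5/8}$ up to logarithmic factors (Theorems 6 and 10). This is the main result.

(ii) For a fixed problem with Gaussian noise, it is $nm^{2/5}T^{3/5}$ up to a logarithmic factor (Theorem 7 and Proposition 9).

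(iii) With exact readings, exact solves, and known values at the kinks, APQUA has bounded regret (Proposition 1). With noise, any valid lower bounds on the successive optimal costs can be forced to fall short by a total of order $T^{2/3}$ (Proposition 11).

In view of (iii), our algorithm works with surrogates that may be wrong. It guesses where the slope of each arc crosses prescribed levels, and builds a surrogate that is an under-approximation if the guesses are right. By concavity, an overestimate at one point persists up to an end of the guessed segment. It is therefore enough to test the extreme outputs among the nearly optimal dispatches, and each refuted guess advances a binary search.

Several ingredients are borrowed. Confidence bounds from local averages are classical under shape constraints [9]. Exploring with probability inversely proportional to an estimated cost gap goes back to [10], and condition (6) below is modeled on [11], [12]. The proof of Theorem 7 follows the method of [5], [13], and Lemma 8 is the standard argument of [14]. Linear interpolation was analyzed as an online predictor, for other function classes, in [15].

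Section II states the problem and Section III describes the algorithm. Upper bounds are proved in Section IV and lower bounds in Section V. Section VI concludes.

## II. Problem Statement

The output of each unit is rescaled so that its range is $[0,m]$ and its kinks are the integers. The intervals between consecutive kinks are called *arcs*. The VPE term $h_i$ of unit $i$ is unknown and belongs to
$$\mathcal H=\{h:[0,m]\to[0,1]\ :\ h\text{ is 1-Lipschitz and concave on each arc}\}.$$
An example is $|\sin\pi p|/\pi$.

In round $t=1,\dots,T$, the operator is shown a nonempty compact set $F_t\subseteq[0,m]^n$ and a continuous function $c_t$, and faces the problem
$$\check f_t=\min_{p\in F_t}f_t(p),\qquad f_t(p)=c_t(p)+\sum_{i=1}^n h_i(p_i).\tag{1}$$
In the ELDP of [1], $c_t$ is the quadratic fuel cost and $F_t$ is given by the power balance and the capacity limits. In general, $F_t$ may also reflect losses, line limits, and prohibited operating zones, and $c_t$ may include devices of known cost. Both may depend on the $h_i$ and on earlier rounds.

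The operator dispatches some $p_t\in F_t$, possibly at random, and reads
$$y_{t,i}=h_i(p_{t,i})+\xi_{t,i},\qquad i=1,\dots,n.$$
Conditionally on everything that precedes the readings of round $t$, we assume $\mathbb E\,e^{\theta\xi_{t,i}}\le e^{\theta^2/2}$ for all real $\theta$. *Gaussian noise* means independent $N(0,1)$ errors. These normalizations amount to knowing a common bound on the amplitude, the Lipschitz constant, and the noise level.

The regret is
$$R_T=\sum_{t=1}^T\big(f_t(p_t)-\check f_t\big).$$
The *minimax regret* is the infimum over policies of the worst-case value of $\mathbb E R_T$. Throughout, $T\ge3$ is known, $\Lambda=\ln(nmT)$, and $O(\cdot)$ hides absolute constants only.

## III. Proposed Approach

The algorithm has two parameters, an integer $k\ge1$ and a real $\eta>0$. Set
$$\beta=1+\sqrt{2\ln(8nmT^5)},\qquad \lambda_j=1-2j/k\quad(j=0,\dots,k).$$

### A. Actions and Segments

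Each arc carries its own grid of $T+1$ equally spaced points, numbered $0,\dots,T$. An *action* is a pair $a=(p,x)$, where $p\in F_t$ and each $x_i$ is a grid point of unit $i$ with $|p_i-x_i|\le1/T$. Playing it means dispatching $p$ and recording the *samples* $(x_i,y_{t,i})$.

Each grid is divided by thresholds $0=\tau_0\le\tau_1\le\dots\le\tau_k=T+1$ into $k$ possibly empty *segments*. Segment $S_j$ consists of the points numbered $\tau_{j-1},\dots,\tau_j-1$. It expresses the guess that the slope of the ripple there lies in $[\lambda_j,\lambda_{j-1}]$.

For $0<j<k$ we keep an integer *bracket* $[\tau_j^-,\tau_j^+]$, initially $[1,T+1]$. The threshold $\tau_j$ is the unique element of the bracket divisible by the highest power of two. Both ends of the brackets will remain nondecreasing in $j$. The thresholds are then ordered, because $\tau_j>\tau_{j+1}$ would put both numbers in both brackets, contradicting uniqueness.

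### B. Surrogate Problems

Each segment stores samples and knots. For a grid interval $A\subseteq S_j$ containing $N_A\ge1$ stored samples, let $\bar x_A$ and $\bar y_A$ be their mean position and mean reading. The *knot* of $A$ is
$$(z,\alpha)=\Big(\bar x_A,\ \min\{1,\ \bar y_A-\beta/\sqrt{N_A}\}\Big),\tag{2}$$
and the *cone* of this knot is
$$C(x)=\alpha+\min\{\lambda_{j-1}(x-z),\ \lambda_j(x-z)\}.\tag{3}$$
On each segment of unit $i$, let $s_i$ be the maximum of zero and the cones stored in that segment. Thus $0\le s_i\le2$. The surrogate cost of an action is
$$g(a)=c_t(p)+\sum_{i=1}^n s_i(x_i).\tag{4}$$

### C. Exploration

Let $\pi$ be a distribution on actions, and let $X_i$ be the random grid point of unit $i$ under $\pi$. For a grid point $x_i$ in a segment $S$, define
$$Q_i(x_i)=\min\{\pi(X_i\in S,\,X_i\le x_i),\ \pi(X_i\in S,\,X_i\ge x_i)\},$$
$$W_\pi(a)=\sum_{i=1}^n\frac1{Q_i(x_i)+1/T}.\tag{5}$$
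We need a distribution such that, for a small $\Gamma$,
$$\eta\big(\mathbb E_\pi g-g(a)\big)+W_\pi(a)\le\Gamma\quad\text{for every action }a.\tag{6}$$
We give two rules. Write $P=nmk$ for the total number of segments.

*Equilibrium rule.* For each attainable $x$, keep one action $(p,x)$ with least $c_t(p)$. On this finite set, choose $\pi$ supported on the minimizers of $\eta g-W_\pi$. Such a $\pi$ exists by Kakutani's fixed-point theorem, since $W_\pi$ is continuous in $\pi$.

*Two-call rule.* Compute a minimizer of $g$, with value $\check g$. Select at most one triple (segment, side, $r$), where the side is left or right and $0\le r\le\lceil\log_2T\rceil$, giving each triple probability $q_r=2^{-r}/(4P)$. Consider the actions that have a grid point in the selected segment and satisfy
$$g(a)\le\check g+2n/(\eta q_r).$$
Play one whose grid point is farthest to the selected side. If no triple is selected or no such action exists, play the minimizer.

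When $F_t$ is a polytope and $c_t$ is convex quadratic, the first call is an MIQP with one binary variable per grid point, as in the multiple choice model of [1]. The second call has a linear objective and one convex quadratic constraint. We assume that both are solved exactly.

### D. Knot Update Mechanism and Algorithm Statement

Let $B\subseteq S_j$ be a grid interval containing stored samples. It *refutes* a knot $(z,\alpha)$ stored in $S_j$ if it lies weakly on one side of $z$ and
$$\bar y_B+\beta/\sqrt{N_B}<C(\bar x_B).\tag{7}$$
The brackets of the arc are then updated:
$$\begin{aligned}
B\text{ to the right of }z:&\quad \tau_l^+\leftarrow\min\{\tau_l^+,\tau_j-1\}&&\text{for all }l\le j,\\
B\text{ to the left of }z:&\quad \tau_l^-\leftarrow\max\{\tau_l^-,\tau_{j-1}+1\}&&\text{for all }l\ge j-1.
\end{aligned}\tag{8}$$
The update is skipped if it would empty a bracket, if $j=k$ in the first line, or if $j=1$ in the second.

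**Algorithm 1** Dispatch with refutable surrogates

1. Initialize the brackets, with no samples and no knots.
2. For $t=1,\dots,T$:
   - (a) Form (4) and play an action drawn by the chosen exploration rule.
   - (b) Store each new sample in its segment. Add to that segment the knots (2) of all its grid intervals that contain samples, keeping the older knots.
   - (c) In each such segment, if there is a refutation, apply (8) for one refutation.
   - (d) Recompute the thresholds. Erase the samples and knots of every segment that had one of its two thresholds changed.

Apart from choosing the action, the work is polynomial in $n$, $m$, $k$, and $T$.

## IV. Optimality Guarantees

We begin with exact readings, for which APQUA needs no modification.

**Proposition 1.** *Suppose that $\xi_{t,i}=0$ and that the values of the $h_i$ at the kinks are known. In each round, replace each $h_i$ by its linear spline through the kinks and the past readings, and dispatch a minimizer of the resulting cost within tolerance $\gamma$. Then $R_T\le2nm+\gamma T$.*

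*Proof.* The splines are under-approximations, so the regret of a round is at most $\gamma$ plus the sum of the spline errors at $p_t$.

Give each knot interval $[l,r]$ the potential $(r-l)(h'(l+)-h'(r-))\ge0$. The initial total is at most $2nm$. Insert $x\in(l,r)$, let $d$ be a supergradient at $x$, and put $A=h'(l+)-d$ and $B=d-h'(r-)$. The potential drops by at least $(r-x)A+(x-l)B$. The spline error at $x$ was at most $(x-l)(r-x)(A+B)/(r-l)$, which does not exceed this drop. ☐

We now turn to Algorithm 1. Put $\nu=1$ for the equilibrium rule and $\nu=n$ for the two-call rule.

**Lemma 2.** *Both rules satisfy (6) with $\Gamma=O(\nu P\Lambda)$.*

*Proof.* In any segment $S$,
$$\sum_{x\in S}\frac{\pi(X_i=x)}{\pi(X_i\in S,\,X_i\le x)+1/T}\le\int_0^1\frac{dq}{q+1/T}=\ln(T+1),\tag{9}$$
and likewise with $\ge$. Hence $\mathbb E_\pi W_\pi\le2P\ln(T+1)$. The equilibrium rule gives $\mathbb E_\pi(\eta g-W_\pi)\le\eta g(a)-W_\pi(a)$ for all $a$, which proves the claim for this rule.

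For the two-call rule, put $\rho=\lceil\log_2T\rceil$. The selection probabilities sum to at most one, and
$$\eta(\mathbb E_\pi g-\check g)\le4nP(\rho+1).$$
Given $a$, let $r$ be the least index with $\eta(g(a)-\check g)\le2n/q_r$. Then $Q_i(x_i)\ge q_r$ for all $i$, so $W_\pi(a)\le n/q_r$. This bound is $4nP$ if $r=0$, and is less than $\eta(g(a)-\check g)$ if $r\ge1$. If there is no such $r\le\rho$, then $W_\pi(a)\le nT\le\eta(g(a)-\check g)$. Thus $\Gamma=4nP(\rho+2)$ suffices. ☐

Let $\mathcal G$ be the following event: for every grid interval and every interval of rounds that together contain $N\ge1$ samples,
$$|\bar y-\bar h|\le\beta/\sqrt N,\tag{10}$$
where $\bar h$ is the mean of the true curve over the sampled grid points.

Fix the grid interval, the first round, and $N$. The exponential supermartingale inequality bounds the absolute sum of the first $N$ noises by $(\beta-1)\sqrt N$, except with probability $2/(8nmT^5)$. Rounding to the grid adds at most $1/T\le1/\sqrt N$ to the mean error. There are at most $4nmT^4$ choices, so $\Pr(\mathcal G)\ge1-1/T$.

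Lemmas 3–5 hold on $\mathcal G$. In their proofs we fix an arc and write $h$ for the linear interpolant of the true curve on its grid. It is concave. Let $d_q$ be its slope between grid points $q-1$ and $q$, and set $d_0=d_1$. By (10) and Jensen's inequality, each knot satisfies
$$\bar h_A-2\beta/\sqrt{N_A}\le\alpha\le h(z).\tag{11}$$

A *life* of $S_j$ is a maximal interval of rounds during which its two thresholds are constant. All samples of a life except the last are called *regular*.

**Lemma 3.** *Each segment has at most $\ell=1+2\log_2(T+1)$ lives. Within a life, consider a cone $C$ stored by the time the last regular sample is processed. Let $B$ be a grid interval of the segment that lies weakly on one side of its knot and contains $N_B\ge1$ regular samples. Then*
$$\text{the mean of }C-h\text{ over these samples is at most }2\beta/\sqrt{N_B}.\tag{12}$$

*Proof.* Brackets only shrink. Each change of $\tau_j$ therefore strictly lowers the power of two that divides it, which gives the first claim.

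Define $\theta_j=1+\#\{1\le q\le T:d_q\ge\lambda_j\}$, which is nondecreasing in $j$. We show that each $\theta_j$ stays in its bracket.

After a refutation on the right, (7), (10), and (11) give a sample $x>z$ with $h(x)<h(z)+\lambda_j(x-z)$. If $q$ is its number, concavity gives $d_q<\lambda_j$. Hence $j<k$ and $\theta_j\le q<\tau_j$. Similarly, a refutation on the left gives a point $q$ of $S_j$ with $d_{q+1}>\lambda_{j-1}$. Hence $j>1$ and $\theta_{j-1}>\tau_{j-1}$.

So (8) never excludes any $\theta_l$ and is never skipped. Every refutation therefore ends the life, and none occurred at the last regular sample. Since $C$ is affine on $B$, the failure of (7), together with (10), gives (12). ☐

We next bound the surrogate errors at the points that are played. With $s_{t,i}$ the surrogate used in round $t$, put
$$V=\sum_{t,i}\big(s_{t,i}(x_{t,i})-h_i(x_{t,i})\big)_+^2,\qquad
U=\sum_{t,i}\big(h_i(x_{t,i})-s_{t,i}(x_{t,i})\big).$$

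**Lemma 4.** *(a) If $s_{t,i}-h_i$ takes a value $u>0$ at a grid point $x$, then it is at least $u$ at all points of the segment on one side of $x$.*

*(b) $V=O(P\Lambda^3)$.*

*Proof.* Take a cone with $C(x)-h(x)=u$. By (11), its knot has $z\ne x$, say $z<x$. To the right of $z$, the function $C-h$ is convex, and it is nonpositive at $z$. It is therefore at least $u$ to the right of $x$. This proves (a).

In one life, consider the regular samples that were overestimated by a cone whose knot lay on their left. Order them from right to left, and let $x$ be the $r$th, with overestimate $u$. The part of the segment weakly to the right of $x$ contains at least $r$ regular samples, and $C-h\ge u$ on all of it. By (12), $u\le2\beta/\sqrt r$.

The same argument applies on the other side, and the last sample contributes at most $4$. A life thus contributes at most $4+8\beta^2(1+\ln T)$ to $V$, and there are at most $P\ell$ lives. ☐

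The underestimation is more delicate, because data are erased at the end of each life. The next proof shows that this is affordable. Where the guessed slope is far from the truth, a whole stretch of the segment behaves like a single cell.

**Lemma 5.** *If $m\le T$, then*
$$U\le O(\Lambda^2)\Big(n(m/k)^{1/3}T^{2/3}+nmk\sqrt T\Big).$$

*Proof.* Fix $w>0$. Consider a life of $S_j$, and let $\bar\lambda=(\lambda_{j-1}+\lambda_j)/2$. Divide $S_j$ into three grid intervals:

- a *left tail*, where $d_q>\bar\lambda+2/k$;
- a *core*, where $|d_q-\bar\lambda|\le2/k$;
- a *right tail*, where $d_q<\bar\lambda-2/k$.

Split the core into blocks of $\lceil wT\rceil$ consecutive points, the last possibly shorter. Each block has diameter at most $w$. Call the tails and the blocks *regions*. A grid point satisfies the core inequality for at most three values of $j$. The total number of regions, over all arcs and lives, is therefore at most
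$$Z=nm\ell\,(3k+6/w).$$

Let $x_1,\dots,x_N$ be the regular samples of a region, in chronological order. Define the pseudometric
$$\omega(x,x')=|h(x)-h(x')-\bar\lambda(x-x')|+|x-x'|/k.$$
When $x_r$ is played, $r\ge2$, the knot formed from $x_1,\dots,x_{r-1}$ is stored. Its cone is $\alpha+\bar\lambda(x-z)-|x-z|/k$. By (11), the underestimate at $x_r$ is at most
$$\frac{2\beta}{\sqrt{r-1}}+\frac1{r-1}\sum_{q<r}\omega(x_r,x_q).\tag{13}$$

In a block of the core, $\omega\le3w/k$.

In the right tail, $\chi(x)=h(x)-\lambda_jx$ has slope below $-1/k$, so $\omega(x,x')\le3|\chi(x)-\chi(x')|$. Sort the samples as $x_{(1)}\le\dots\le x_{(N)}$, and let $q\le N/2$. Apply (11) to the knot formed from all regular samples in $[x_{(1)},x_{(q)}]$. Apply (12) to its cone and to $B=[x_{(N+1-q)},x_{(N)}]$. Both intervals contain at least $q$ regular samples and $\chi$ is decreasing, so
$$\chi(x_{(q)})-\chi(x_{(N+1-q)})\le4\beta/\sqrt q.$$
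If $x^\circ$ is a median sample, summing over $q$ gives
$$\sum_r|\chi(x_r)-\chi(x^\circ)|\le6\beta\sqrt N.$$
The triangle inequality through $x^\circ$ now yields
$$\sum_{r\ge2}\frac1{r-1}\sum_{q<r}\omega(x_r,x_q)\le(2+\ln T)\sum_r\omega(x_r,x^\circ)\le18\beta(2+\ln T)\sqrt N.$$
The left tail is symmetric.

The first sample of a region and the last sample of a life contribute at most $1$ each to $U$. There are $nT$ samples in all. Summing (13) and using the Cauchy–Schwarz inequality over the regions, we obtain
$$U\le2Z+3wnT/k+20\beta(2+\ln T)\sqrt{ZnT}.$$
The choice $w=(mk^2/T)^{1/3}$ gives the claim. ☐

**Theorem 6.** *Let $T\ge m^4\nu^3$, and run Algorithm 1 with*
$$k=\lceil T^{1/8}m^{-1/2}\nu^{-3/8}\rceil,\qquad\eta=\sqrt{\nu T}/\Lambda.$$
*For all $h_i\in\mathcal H$ and every sequence $(F_t,c_t)$ allowed in Section II,*
$$\mathbb E R_T=O\big(\nu^{1/8}\,n\,m^{1/2}\,T^{5/8}\,\Lambda^2\big).$$

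*Proof.* In round $t$, let $a_t$ be the action played, $\pi$ its distribution, and $a^*=(p^*,x^*)$ an action with $p^*$ optimal for (1). Put $u_i=(s_{t,i}(x_i^*)-h_i(x_i^*))_+\le2$. The Lipschitz property gives
$$f_t(p_t)-\check f_t\le g(a_t)-g(a^*)+\sum_iu_i+\sum_i(h_i-s_{t,i})(x_{t,i})+\frac{2n}T.\tag{14}$$

On $\mathcal G$, Lemma 4(a) implies
$$u_i^2Q_i(x_i^*)\le\mathbb E_\pi\big[(s_{t,i}-h_i)_+^2(X_i)\big].$$
Combining this with the inequality of arithmetic and geometric means,
$$\begin{aligned}
\sum_iu_i&\le\eta\sum_iu_i^2\Big(Q_i(x_i^*)+\frac1T\Big)+\frac{W_\pi(a^*)}\eta\\
&\le\eta\sum_i\mathbb E_\pi\big[(s_{t,i}-h_i)_+^2(X_i)\big]+\frac{4n\eta}T+\frac{W_\pi(a^*)}\eta .
\end{aligned}$$
Outside $\mathcal G$, the final bound holds after adding $2n$.

Insert this in (14), take expectations, use (6), and sum over $t$:
$$\mathbb E R_T\le T\Gamma/\eta+\eta\,\mathbb EV+\mathbb EU+4n\eta+4n.$$
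Since always $U\le nT$ and $V\le4nT$, the complement of $\mathcal G$ adds at most $n$ to $\mathbb EU$ and $4n$ to $\mathbb EV$. Lemmas 2, 4, and 5 thus give
$$\mathbb E R_T\le O(\Lambda^2)\Big(n(m/k)^{1/3}T^{2/3}+nmk\sqrt{\nu T}\Big).$$
The hypothesis on $T$ ensures that rounding up $k$ costs at most a factor of two. Both terms are then $O(\nu^{1/8}nm^{1/2}T^{5/8})$. ☐

A fixed problem, such as the static ELDP of [1], can be learned faster.

**Theorem 7.** *Suppose that $(F_t,c_t)$ is the same in all rounds, that the noise is Gaussian, and that $T\ge m$. Then some policy achieves $\mathbb E R_T=O(nm^{2/5}T^{3/5}\ln T)$ for all $h_i\in\mathcal H$.*

*Proof.* Use the finite action set of the equilibrium rule, and measure costs by $c_t(p)+\sum_ih_i(x_i)$. This changes the regret by at most $2n$.

It suffices to bound the Bayesian regret for every prior on the compact space $\mathcal H^n$. Indeed, the risk functions of randomized policies form a convex subset of $C(\mathcal H^n)$. If it misses the open set of functions that are everywhere below a number $b$, the Hahn–Banach and Riesz theorems provide a prior under which every policy has risk at least $b$.

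Fix a prior. In each round, play an independent draw from the posterior law $\pi$ of the best action, with ties broken in a fixed order. Fix a unit. Let $X$ be its grid point in the best action, $\hat h$ the posterior mean of its curve, and $\hat h_x$ the posterior mean given $X=x$. The known costs cancel in expectation, so this unit contributes $\mathbb E\,u(X)$ to the regret of the round, where $u(x)=\hat h(x)-\hat h_x(x)$.

Let $k=\lceil(T/m)^{1/5}\rceil$. Cut each arc into at most $2k$ segments of length at most $1/k$ on which the slope of $\hat h$ varies by at most $2/k$. Define $Q$ as in Section III-C for these segments. On each of them, $\hat h$ exceeds its chord by at most $k^{-2}$, and that chord minus $\hat h_x$ is convex. Hence $\hat h-\hat h_x\ge u(x)-k^{-2}$ on one side of $x$ within its segment. Put
$$\tilde u=(u-k^{-2}-2/T)_+\le1.$$

Under the posterior, a reading is sub-Gaussian with variance proxy $5/4$. By the Donsker–Varadhan inequality, a law whose mean differs from the posterior mean by $\Delta$ has relative entropy at least $2\Delta^2/5$ from the posterior law. The action played is independent of the curves given the past. Therefore the mutual information $I_t$ between $X$ and the observations of round $t$ satisfies
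$$I_t\ge\tfrac25\,\mathbb E\big[\tilde u(X)^2Q(X)\big].$$
Using (9) and the inequality of means as before, for any $\eta>0$,
$$\mathbb E\,u(X)\le\frac1{k^2}+\frac2T+\eta\Big(\frac52I_t+\frac1T\Big)+\frac{4mk\ln(T+1)}\eta.$$
The chain rule gives $\sum_t\mathbb EI_t\le\ln(m(T+1))$. Take $\eta=\sqrt{mkT}$ and sum over rounds and units. ☐

## V. Worst-Case Instances

All instances in this section have Gaussian noise, and their curves vanish at the kinks. In Cases 1 and 2, an additional unit with zero cost and range $[0,nm]$ closes the power balance for the demand $nm$. The feasible set of the $n$ unknown units is then a product.

**Lemma 8.** *Consider $K\ge2$ disjoint sets of outputs of one unit, one of which is chosen uniformly at random and hidden. Suppose that the mean reading differs from a known reference only on the hidden set, and there by at most $v$. If $v^2D\le K/4$, then any policy spends, in expectation, at least $D/4$ of $D$ rounds outside the hidden set.*

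*Proof.* Let $N_b$ count the visits to set $b$. Let $\mathbb E_0$ denote expectation under the reference, and $\mathbb E_b$ expectation when $b$ is hidden. The relative entropy of the first law from the second is at most $v^2\mathbb E_0N_b/2$. By Pinsker's inequality,
$$\mathbb E_bN_b\le\mathbb E_0N_b+\tfrac12Dv\sqrt{\mathbb E_0N_b}.$$
The average over $b$ is at most $D/K+\frac12Dv\sqrt{D/K}\le3D/4$. ☐

### A. Case 1: Fixed Problem

**Proposition 9.** *For $T\ge m$, there is a fixed problem on which every policy has $\mathbb E R_T\ge nm^{2/5}T^{3/5}/64$ for some $h_i\in\mathcal H$. For $m=1$, it is an ELDP of the form studied in [1].*

*Proof.* Let $h^0(x)=x(1-x)$ on each arc, in local coordinates. Take $F_t=[0,m]^n$ and $c_t(p)=-\sum_ih^0(p_i)$, which is a convex quadratic when $m=1$.

Divide each arc into $k=\max\{2,\lceil(T/m)^{1/5}\rceil\}$ equal cells. Independently for each unit, replace $h^0$ by its chord on one uniformly chosen cell. The cost of the unit is zero outside that cell and has minimum $-v$, where $v=1/(4k^2)$. Since $v^2T\le mk/4$, Lemma 8 gives an average regret of at least $nvT/4$. Finally, $k\le2(T/m)^{1/5}$. ☐

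### B. Case 2: Moving Prohibited Operating Zones

The next construction exploits the fact that a concave arc can bend abruptly just beyond the outputs allowed so far. Many allowed outputs advance together, so the search for a bend must be repeated after each advance.

**Theorem 10.** *Let $T\ge m^4$. For every policy there are $h_i\in\mathcal H$, a fixed separable known cost, and a sequence of finite product sets $F_t$, fixed in advance, such that*
$$\mathbb E R_T\ge2^{-10}\,n\,m^{1/2}\,T^{5/8}.$$

*Proof.* Put
$$k=2\lceil T^{1/8}m^{-1/2}\rceil,\quad K=mk,\quad J=K/2,\quad w=\frac1{kK},\quad v=\frac w{2k}.$$
Divide each arc into $k$ equal blocks, and let $z_b$ be the midpoint of block $b$. In local coordinates on each arc, define
$$h^0(x)=\frac1k\sum_bG(x,z_b),\qquad G(x,z)=\min(x,z)\,(1-\max(x,z)),$$
where the sum is over the blocks of that arc. The known cost is $-\sum_ih^0(p_i)$.

For $0<\rho\le1/(2k)$, replace $G(\cdot,z_b)$ by the average of $G(\cdot,z_b-\rho)$ and $G(\cdot,z_b+\rho)$. This keeps the curve in $\mathcal H$ and lowers it by the tent
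$$\frac1{2k}\big(\rho-|x-z_b|\big)_+,\tag{15}$$
which is supported in block $b$.

Independently for each unit, draw distinct blocks $b_1,\dots,b_J$ uniformly from its $K$ blocks. Apply (15) to block $b_e$ with $\rho=(J-e+1)w$.

We have $J\le2T^{1/4}\le T$. Use $J$ epochs of $D=\lfloor T/J\rfloor$ rounds each, so that $JD\ge T/2$, and offer a single dispatch in any remaining rounds. In epoch $e$, the allowed outputs of the unit are
$$z_b-(J-e)w,\qquad b\notin\{b_1,\dots,b_{e-1}\}.$$
At these outputs, the tent of $b_e$ has height $v$, and the tents of $b_{e+1},\dots,b_J$ vanish.

Now condition on the earlier epochs, on $b_1,\dots,b_{e-1}$, and on the blocks of the other units. Then $b_e$ is uniform among the $K-e+1\ge K/2+1$ remaining blocks. Its allowed output costs $-v$, and all others cost zero. Since $k^4K^4=m^4k^8\ge256\,T$,
$$v^2D\le\frac T{2k^4K^3}\le\frac K8.$$
Lemma 8 therefore applies to every unit in every epoch. The average regret is at least
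$$\frac{nJDv}4\ge\frac{nT}{16mk^3}\ge2^{-10}nm^{1/2}T^{5/8},$$
because $k\le4T^{1/8}m^{-1/2}$. Some realization of the blocks attains this average. ☐

### C. Case 3: Rising Demand

APQUA certifies each dispatch by a lower bound on the optimal cost. With noise, such certificates cannot keep pace with Theorem 6, even for one unit that follows the demand.

**Proposition 11.** *Let $n=m=1$, $c_t=0$, and $F_t=\{t/(2T)\}$. Suppose that $L_t$ is computed from the first $t$ readings and satisfies $\Pr(L_t\le\check f_t)\ge3/4$ for every $h\in\mathcal H$. Then, for $h(x)=\min(x,1-x)$,*
$$\sum_{t=1}^T\mathbb E(\check f_t-L_t)_+\ge\tfrac18\lfloor T^{2/3}/2\rfloor.$$

*Proof.* Let $r=\lfloor T^{2/3}/2\rfloor$ and $t\ge r$. The curve $\min\{h,(t-r)/(2T)\}$ belongs to $\mathcal H$ and lowers $\check f_t$ by $r/(2T)$. The laws of the first $t$ readings under the two curves have relative entropy at most $r^3/(8T^2)\le1/64$, hence total variation distance below $1/4$. Under $h$, it follows that $L_t\le\check f_t-r/(2T)$ with probability at least $1/2$. There are at least $T/2$ such rounds. ☐

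## VI. Conclusion

With known kinks and known bounds on the curves and the noise, the piecewise concavity used in [1] suffices to learn globally optimal dispatch from unit-level readings. The regret is linear in the number of units, up to logarithmic factors, whatever constraints couple them. For $T\ge m^4$, its minimax order is $nm^{1/2}T^{5/8}$ when the problem changes arbitrarily, and $nm^{2/5}T^{3/5}$ for a fixed problem with Gaussian noise, again up to logarithmic factors.

Two limitations remain. First, the lower bound with exponent $5/8$ uses disconnected feasible sets. When the $F_t$ and $c_t$ are convex but changing, our results only place the exponent between $3/5$ and $5/8$. Second, we make no efficiency claim for the equilibrium rule or for the policy of Theorem 7, and we do not know whether two solver calls per round can avoid the extra factor $n^{1/8}$.

## References

[1] P.-A. Absil, B. Sluysmans, and N. Stevens, "MIQP-based algorithm for the global solution of economic dispatch problems with valve-point effects," in *Power Systems Computation Conference*, 2018.

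[2] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "MILP-based algorithm for the global solution of dynamic economic dispatch problems with valve-point effects," in *IEEE PES General Meeting*, 2019.

[3] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "Global solution of economic dispatch with valve point effects and transmission constraints," *Electric Power Systems Research*, vol. 189, 2020.

[4] D. Yuan, A. Bhardwaj, I. Petersen, E. L. Ratnam, and G. Shi, "Towards online optimization for power grids," 2021, arXiv:2109.12510.

[5] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *COLT*, 2015.

[6] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," in *AISTATS*, 2021.

[7] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," in *NIPS*, 2004.

[8] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, vol. 17, pp. 393–398, 1976.

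[9] L. Dümbgen, "Optimal confidence bands for shape-restricted curves," *Bernoulli*, vol. 9, no. 3, pp. 423–449, 2003.

[10] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," in *ICML*, 1999.

[11] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," in *ICML*, 2014.

[12] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *ICML*, 2020.

[13] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *Journal of Machine Learning Research*, vol. 17, no. 68, pp. 1–30, 2016.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[15] D. Kimber and P. M. Long, "On-line learning of smooth functions of a single variable," *Theoretical Computer Science*, vol. 148, no. 1, pp. 141–156, 1995.
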